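# On the Exploitability of Annealed Boltzmann Q-Learning without Local Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature controls how much a Boltzmann $Q$-learner explores. In a zero-sum matrix game, it is also meant to control accuracy. If each player divides its learning rate by the probability of the action it played, which emulates a local clock, the policies converge to a Nash equilibrium up to an error proportional to the temperature. Ordinary $Q$-learning makes no such correction and uses a global clock. This work shows that lowering its temperature need not bring it close to equilibrium. We construct one symmetric zero-sum game and one constant $c_*>0$ such that, almost surely, the Nash gap of two ordinary $Q$-learners has limit superior at least $c_*$. The same constant works for every initialization, every learning rate proportional to $t^{-\beta}$ with $\beta\in[0,1)$, every fixed temperature, and every logarithmic or polynomial cooling schedule. The failure comes from a rank-one term that the global clock makes destabilizing. An integrable lattice inside the dynamics makes the bound uniform in the temperature.

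## 1 Introduction

Independent $Q$-learning is among the simplest methods in multi-agent reinforcement learning (RL). Each player keeps one estimate per action, samples an action from the softmax of those estimates, and moves the sampled estimate toward the reward. The temperature of the softmax is usually set to a small value or reduced over time (Claus and Boutilier, 1998; Singh et al., 2000).

The classical guarantee for zero-sum games concerns a slightly different algorithm. Leslie and Collins (2005) divide the learning rate by the probability of the sampled action, so that all estimates move at the same average speed. The policies then converge to the logit equilibrium, whose Nash gap vanishes with the temperature. The same normalization appears in much subsequent theory (Kaisers and Tuyls, 2010; Sayin et al., 2021; Donmez et al., 2026).

For the ordinary update, Cominetti et al. (2010) prove convergence when the temperature is high enough to make a certain map contractive. This does not reach the low temperatures needed for an accurate equilibrium. These results leave the following problem. *Given a zero-sum game and a target accuracy, can one choose a temperature, or a cooling schedule, for which ordinary independent $Q$-learning eventually stays within that accuracy of a Nash equilibrium?*

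There is reason to hope so. The two algorithms have the same rest points. Moreover, even an unstable rest point would be harmless if the oscillation around it shrank with the temperature.

We show that the answer is negative for all slowly varying schedules. Our counterexample is a weighted rock-paper-scissors game on a cycle of 501 actions. It has a unique Nash equilibrium, and the policies almost surely move a fixed distance away from it infinitely often. The distance does not depend on the schedule.

The starting point is the work of Antrobius and Zhang (2026) on differential temporal difference learning. A global clock multiplies a stable matrix by a diagonal matrix of visitation frequencies. They show that a cyclic structure with unequal frequencies then lets a rank-one term destroy stability. We find this mechanism in the softmax policy. Their eigenvalue analysis alone cannot answer our question, because it says nothing about the size of the oscillation. We therefore choose the payoffs so that the leading nonlinear dynamics are exactly integrable, and we use a conserved quantity to measure the escape from equilibrium.

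## 2 Background

We consider a symmetric zero-sum game with $k$ actions and payoff matrix $A=-A^\top\in[-1,1]^{k\times k}$. The players are $i\in\{1,2\}$, and $-i$ is the opponent of $i$. The Nash gap, or exploitability, of a pair of policies $x=(x^1,x^2)$ is
$$\operatorname{Gap}(x)\doteq\max_a(Ax^1)(a)+\max_a(Ax^2)(a).$$
It is nonnegative and vanishes exactly at Nash equilibria.

We write $\mathbf 1$ for the all-one vector, $e_a$ for a standard basis vector, $\circ$ for the entrywise product, and $|\cdot|$ for the Euclidean norm. The functions $\exp$ and $\ln$ act entrywise. The imaginary unit is $\mathrm i$.

At time $t$, player $i$ holds $Q^i_t\in\mathbb R^k$ and uses the policy $x^i_t\propto\exp(Q^i_t/\tau_t)$. The players draw actions $a^i_t\sim x^i_t$ independently and update
$$Q^i_{t+1}=Q^i_t+\alpha_tU^i_t,\qquad U^i_t\doteq\big(A(a^i_t,a^{-i}_t)-Q^i_t(a^i_t)\big)e_{a^i_t}.\tag{1}$$
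The initial vectors are arbitrary and deterministic. We write $\mathbb E_t$ for expectation given the history before the actions at time $t$.

In the terminology of Antrobius and Zhang (2026), update (1) has a *global clock*. A *local clock* indexes the learning rate by the number of times the action has been played. For a stationary policy, the reciprocal of that number is asymptotic to $t^{-1}/x^i(a)$. Replacing $\alpha_t$ by $\alpha_t/x^i_t(a^i_t)$ thus emulates a local clock.

For that normalized rule, with a fixed temperature $\tau$, suitable decreasing learning rates, and bounded iterates, Leslie and Collins (2005) prove almost sure convergence to the logit equilibrium. Its Nash gap is at most $2\tau\ln k$. We use this result only for comparison.

**Definition 2.1.** A *schedule* is a deterministic sequence $(\alpha_t,\tau_t)$ with $\alpha_t\in(0,1]$, $\tau_t>0$, and $\sum_t\alpha_t=\infty$. Its *variation* is $\rho\doteq\limsup_t\rho_t$, where
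$$\rho_t\doteq\frac{|\ln(\alpha_{t+1}/\alpha_t)|+|\ln(\tau_{t+1}/\tau_t)|}{\alpha_t}.$$

For example, take $a,b>0$, $\nu,\mu\ge0$, and, for large $t$,
$$\alpha_t=a\,t^{-\beta},\qquad \tau_t=b\,t^{-\nu}(\ln t)^{-\mu}.\tag{2}$$
Then $\rho=0$ for every $\beta\in[0,1)$, and $\rho=(1+\nu)/a$ for $\beta=1$.

We will use the strong law for a square-integrable martingale $\mathcal M$ with predictable quadratic variation $\langle\mathcal M\rangle$. Almost surely, $\mathcal M_t$ converges if $\langle\mathcal M\rangle_\infty<\infty$, and $\mathcal M_t/\langle\mathcal M\rangle_t\to0$ otherwise (Williams, 1991, Sections 12.13–12.14).

## 3 Why Does the Clock Matter at Low Temperature?

This section explains the mechanism and is not used in the proofs. Fix $\tau$ and let $(y,y)$ be the logit equilibrium, so that $y\propto\exp(Ay/\tau)$. Set $D_y\doteq\operatorname{diag}(y)$ and $J\doteq D_y-yy^\top$.

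With a local clock, the mean ODE is $\dot q^i=Ax^{-i}-q^i$. Its linearization for the difference $q^1-q^2$ has the matrix
$$-I-\tau^{-1}AJ.$$
Since $A$ is skew-symmetric and $J$ is positive semidefinite, every eigenvalue has real part $-1$.

With a global clock, the ODE is $\dot q^i=x^i\circ(Ax^{-i}-q^i)$, and the matrix above is multiplied by $D_y$. Since $y^\top Ay=0$, we have $Ay/\tau=g_y\doteq\ln y-(y^\top\ln y)\mathbf 1$. The matrix becomes
$$-\tau^{-1}D_yAD_y-D_y+(D_yg_y)y^\top.\tag{3}$$
The first term is a fast rotation, the second is damping, and the third has rank one. The third term stays of order one as $\tau\to0$, and it can outweigh the damping when $y$ is far from uniform.

Two difficulties remain. First, the nonlinear remainder also carries a factor $\tau^{-1}$, so linearization controls only a neighborhood that shrinks with $\tau$. Leaving such a neighborhood is compatible with converging to a Nash equilibrium. Second, under cooling there is no fixed ODE, and the noise in the logits is amplified by $\tau_t^{-1}$. We address both with a function that the entire fast part of the dynamics leaves unchanged.

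## 4 Counterexamples

Let $k\ge3$ be odd, index the actions by $\mathbb Z_k$, and let $p$ be a strictly positive probability vector. Define
$$(Cu)(a)\doteq u(a+1)-u(a-1),\qquad D\doteq\operatorname{diag}(p),\qquad\chi\doteq\min_ap(a)p(a+1).$$
We study the cyclic game
$$A\doteq\chi D^{-1}CD^{-1}.\tag{4}$$

The Fourier vectors $f_j(a)\doteq k^{-1/2}\exp(2\pi\mathrm ija/k)$, $j\in\mathbb Z_k$, satisfy $Cf_j=\mathrm i\omega_jf_j$ with $\omega_j=2\sin(2\pi j/k)$. The $\omega_j$ are distinct because $k$ is odd. In particular, $C$ has kernel $\operatorname{span}\{\mathbf 1\}$ and range $\mathbf 1^\perp$. Let
$$g\doteq\ln p-(p^\top\ln p)\mathbf 1,\qquad\Lambda_j\doteq k\operatorname{Re}\big[(f_j^*Dg)(p^\top f_j)\big].$$
Since $p^\top g=0$, we have $\Lambda_0=0$. The next assumption says that the rank-one term in (3) exceeds the damping in every other Fourier mode. Example 4.8 verifies it for an explicit game.

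**Assumption 4.1.** $\Lambda_j>1$ for every $j\ne0$.

This assumption is in force from now on. It implies that $p$ is not uniform. Constants in $O(\cdot)$, and the positive constants $c,c_1,c_2,c_3$, depend only on $p$. The value of $c$ may change between lines.

**Lemma 4.2.** $\operatorname{Gap}(x)\ge c\,|x-(p,p)|$.

*Proof.* We have $Ap=0$ and $p^\top A=0$. Hence $\max_a(Au)(a)\ge0$, with equality only if $Au=0$, that is, only if $u$ is a multiple of $p$. By compactness and homogeneity, $\max_a(Au)(a)\ge c|u|$ on $\mathbf 1^\perp$. Apply this to $u=x^i-p$. ∎

We use the centered logits $\xi=(\xi^1,\xi^2)$, their average, and their half-difference:
$$\xi^i\doteq Q^i/\tau-g,\qquad\zeta\doteq\tfrac12(\xi^1+\xi^2),\qquad\eta\doteq\tfrac12(\xi^1-\xi^2).$$
Subscripts $\zeta$ and $\eta$ denote the average and half-difference of any other pair of vectors. Define
$$Z^i\doteq p^\top\exp(\xi^i),\qquad K^i\doteq\mathbf 1^\top\exp(-\xi^i),$$
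so that $x^i=p\circ\exp(\xi^i)/Z^i$. For a schedule, set
$$h_t\doteq\alpha_t/\tau_t,\qquad v_t\doteq\alpha_t/\tau_t^2,\qquad\kappa_t\doteq\tau_t/\tau_{t+1}-1.$$
Note that $h_t^2=\alpha_tv_t$. When $\rho_t\le1$, both $|\kappa_t|$ and $|\ln(v_{t+1}/v_t)|$ are at most $2\rho_t\alpha_t$.

Update (1) splits into a learning step and a cooling step:
$$\tilde\xi_t=\xi_t+h_tU_t,\qquad\xi^i_{t+1}=\tilde\xi^i_t+\kappa_t(g+\tilde\xi^i_t).\tag{5}$$
Since $\mathbb E_tU^i_t=x^i_t\circ(Ax^{-i}_t-Q^i_t)$ and $DAD=\chi C$,
$$h_t\mathbb E_tU_t=\alpha_t\big(\tau_t^{-1}\varphi(\xi_t)F(\xi_t)+G(\xi_t)\big),\tag{6}$$
where
$$\varphi\doteq\frac{\chi}{Z^1Z^2},\qquad F^i\doteq\exp(\xi^i)\circ C\exp(\xi^{-i}),\qquad G^i\doteq-x^i\circ(g+\xi^i).$$
Exchanging the players sends $\eta$ to $-\eta$. Thus $\varphi,F_\zeta,G_\zeta$ are even in $\eta$, and $F_\eta,G_\eta$ are odd.

Call a smooth function *transverse* if it is even in $\eta$ and vanishes at $\eta=0$. By Taylor's formula, it can be written as $\eta^\top\Theta\eta$ for a smooth matrix-valued function $\Theta$.

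**Lemma 4.3 (A Conserved Quantity).** Near $\xi=0$ there is a transverse function $\Psi$ with $\nabla\Psi\cdot F=0$. Write $\Psi=\eta^\top\Pi(\zeta)\eta+O(|\eta|^4)$ with $\Pi$ symmetric, and set $\Pi_0\doteq\Pi(0)$. Then
$$\eta^\top\Pi_0\eta=\frac4k\sum_a\big(\eta(a+1)-\eta(a)\big)^2-\frac1k(\mathbf 1^\top\eta)^2.\tag{7}$$

*Proof.* Interleave the two players by setting
$$\xi_s\doteq\zeta(s\bmod k)+(-1)^s\eta(s\bmod k),\qquad s\in\mathbb Z.$$
In this proof only, subscripts on $\xi$ are sites rather than times. The sequence has period $2k$. Since $k$ is odd, each coordinate of each player appears once per period.

With $b_s\doteq\exp((\xi_{s-1}+\xi_s)/2)$, the flow $\dot\xi=F(\xi)$ reads $\dot\xi_s=b_{s+1}^2-b_s^2$. Therefore
$$\dot b_s=\tfrac12b_s(b_{s+1}^2-b_{s-1}^2).$$
This is the Volterra lattice, and we use its classical Lax pair (Kac and van Moerbeke, 1975). On the $2k$-dimensional space of real sequences with $\psi_{s+2k}=-\psi_s$, define
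$$(L\psi)_s\doteq b_s\psi_{s-1}+b_{s+1}\psi_{s+1},\qquad(S\psi)_s\doteq\tfrac12\big(b_{s+1}b_{s+2}\psi_{s+2}-b_sb_{s-1}\psi_{s-2}\big).$$
The operator $L$ is symmetric and $S$ is skew-symmetric. In $((SL-LS)\psi)_s$, the terms in $\psi_{s\pm3}$ cancel, and the coefficients of $\psi_{s+1}$ and $\psi_{s-1}$ are $\dot b_{s+1}$ and $\dot b_s$. Thus $\dot L=SL-LS$, and the spectrum of $L$ is conserved.

At $\xi=0$, the eigenvalues are $2\cos\theta_j$, where $\theta_j=\pi/2+\pi j/k$ and $|j|\le(k-1)/2$. These $k$ numbers are distinct. Each is a double eigenvalue, with orthonormal complex eigenvectors $\psi^\pm_s=(2k)^{-1/2}\exp(\pm\mathrm i\theta_js)$.

For small $\xi$, the spectrum therefore consists of $k$ separated pairs. Let $\Psi_0$ be the sum of the squared differences within the pairs. It is conserved. It is also smooth: the spectral projector $P_j$ of the $j$-th pair is smooth, and the squared difference equals $2\operatorname{tr}(L^2P_j)-(\operatorname{tr}LP_j)^2$.

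Exchanging the players conjugates $L$ by the shift $(T\psi)_s=\psi_{s+k}$. So $\Psi_0$ is even in $\eta$. If $\eta=0$, then $T$ commutes with $L$. Since $T^2=-I$, every real eigenspace then has even dimension, and $\Psi_0=0$. Hence $\Psi_0$ is transverse.

To find its quadratic part, compress the first-order perturbation of $L$ to the span of $\psi^\pm$. The two diagonal entries are equal because $\psi^-=\overline{\psi^+}$. The off-diagonal entry is
$$\frac1{2k}\sum_{s=0}^{2k-1}(\xi_{s-1}+\xi_s)e^{\mathrm i\theta_j(2s-1)}=\frac{\cos\theta_j}{k}\sum_{s=0}^{2k-1}\xi_se^{2\mathrm i\theta_js}=-\frac{2\sin(\pi j/k)}{\sqrt k}f_j^\top\eta.$$
The pair splits by twice its modulus, up to $O(|\xi|^2)$. By Parseval's identity,
$$\Psi_0=\frac{16}k\sum_j\sin^2(\pi j/k)\,|f_j^\top\eta|^2+O(|\xi|^3)=\frac4k\sum_a\big(\eta(a+1)-\eta(a)\big)^2+O(|\xi|^3).$$

Finally, $K^i$ is conserved because $\dot K^i=-\mathbf 1^\top C\exp(\xi^{-i})=0$. The difference $K^1-K^2$ is odd in $\eta$ and equals $-2\,\mathbf 1^\top\eta+O(|\xi|^2)$. So $\Psi\doteq\Psi_0-(K^1-K^2)^2/(4k)$ has the required properties. ∎

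Equation (7) has two consequences. First, $\Pi_0f_j=w_jf_j$, where $w_0=-1$ and $w_j>0$ for $j\ne0$. Second, for all actions $a,b$,
$$(e_a+e_b)^\top\Pi_0(e_a+e_b)\ge4/k.\tag{8}$$
The first will control the drift and the second will control the noise. Let $\eta^\perp$ be the projection of $\eta$ onto $\mathbf 1^\perp$.

**Lemma 4.4 (Uniform Repulsion).** There is a real symmetric matrix $M$ such that $W(\xi,\tau)\doteq\Psi(\xi)+\tau\eta^\top M\eta$ satisfies
$$\nabla_\xi W\cdot(\tau^{-1}\varphi F+G)\ge c|\eta|^2,\qquad W\le O(|\eta^\perp|^2)$$
whenever $|\xi|$ and $\tau$ are below a constant that depends only on $p$.

*Proof.* By Lemma 4.3, the derivative in question equals
$$\nabla\Psi\cdot G+2\eta^\top M(\varphi F_\eta+\tau G_\eta).$$
This function is transverse and is smooth up to $\tau=0$. Each $G^i$ depends only on $\xi^i$. At the origin, its value is $-Dg$ and its Jacobian is
$$N\doteq-D-\operatorname{diag}(Dg)+(Dg)p^\top.$$
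Also, $\varphi(0)=\chi$ and $\partial_\eta F_\eta(0)=-C$. Write $\Pi'[u]$ for the derivative of $\Pi$ at $0$ in direction $u$. The function therefore equals
$$\eta^\top\big(Y+\chi(CM-MC)\big)\eta+O\big((|\xi|+\tau)|\eta|^2\big),\tag{9}$$
where $Y\doteq-\Pi'[Dg]+\Pi_0N+N^\top\Pi_0$.

We first show that $\Pi'[Dg]$ has zero diagonal in the Fourier basis. Let
$$B(\zeta)\doteq\partial_\eta F_\eta(\zeta,0)=\operatorname{diag}\big(\exp\zeta\circ C\exp\zeta\big)-\operatorname{diag}(\exp\zeta)\,C\operatorname{diag}(\exp\zeta).$$
The terms of degree two in $\eta$ in the identity $\nabla\Psi\cdot F=0$ give
$$\partial_\zeta\Pi(\zeta)\big[\exp\zeta\circ C\exp\zeta\big]+\Pi(\zeta)B(\zeta)+B(\zeta)^\top\Pi(\zeta)=0.$$
Differentiating at $\zeta=0$ in direction $u$ yields
$$\Pi'[Cu]+\big(C\Pi'[u]-\Pi'[u]C\big)+\Pi_0B_u+B_u^\top\Pi_0=0,$$
where $B_u=\operatorname{diag}(Cu)-\operatorname{diag}(u)C-C\operatorname{diag}(u)$.

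A commutator with $C$ has zero Fourier diagonal. The symmetric part of $B_u$ is $\operatorname{diag}(Cu)$, so $\operatorname{Re}f_j^*B_uf_j=\mathbf 1^\top Cu/k=0$. Since $\Pi_0f_j=w_jf_j$, it follows that $f_j^*\Pi'[Cu]f_j=0$. The vector $Dg$ lies in $\mathbf 1^\perp$ and so has the form $Cu$. This proves the claim.

Next, $f_j^*Df_j=1/k$ and $f_j^*\operatorname{diag}(Dg)f_j=0$. Hence
$$y_j\doteq f_j^*Yf_j=\frac{2w_j(\Lambda_j-1)}k.$$
For $j\ne0$, both $w_j$ and $\Lambda_j-1$ are positive. For $j=0$, both equal $-1$. So $y_j>0$ for all $j$.

Define $M$ by
$$f_j^*Mf_j=0,\qquad f_j^*Mf_m=-\frac{f_j^*Yf_m}{\mathrm i\chi(\omega_j-\omega_m)}\quad(j\ne m).$$
Then $Y+\chi(CM-MC)=\sum_jy_jf_jf_j^*$. The right side is positive definite, and it is real because $y_j=y_{-j}$. We may replace $M$ by the symmetric part of its real part without changing this identity. Now (9) gives the first inequality.

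For the second, use $W=\eta^\top\Pi_0\eta+O((|\xi|+\tau)|\eta|^2)$. Since $w_0=-1$, the component of $\eta$ along $\mathbf 1$ contributes a nonpositive amount when $|\xi|+\tau$ is small. ∎

We now pass from the mean dynamics to the algorithm. Write $W_t\doteq W(\xi_t,\tau_t)$, and let $\Delta$ denote a forward difference in time.

**Lemma 4.5 (Escape of the Logits).** The following holds for every sufficiently small $\delta>0$. Suppose $\tau_t,h_t,\rho_t\le\delta$ for all $t\ge t_1$. Then, whenever $t\ge t_1$ and $|\xi_t|\le\delta$,
$$\mathbb E_t\Delta W_t\ge c\big(\alpha_t|\eta_t|^2+h_t^2\big).\tag{10}$$
Moreover, almost surely $|\xi_t|>\delta$ for some $t\ge t_1$.

*Proof.* Expand $W(\cdot,\tau_t)$ to second order along the learning step in (5). By (6) and Lemma 4.4, the first-order term has conditional mean at least $c\alpha_t|\eta_t|^2$.

The second-order term is $h_t^2\big(U_{t,\eta}^\top\Pi_0U_{t,\eta}+O(\delta)\big)$. If the actions are $a$ and $b$, then $Q_t=O(\tau_t)$ gives
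$$U_{t,\eta}=\tfrac12A(a,b)(e_a+e_b)+O(\delta).$$
Each action pair has probability at least $c$. By (8), the second-order term has conditional mean at least $ch_t^2$.

The cooling step multiplies $\eta$ by $1+\kappa_t$ and changes $\zeta$ and $\tau$ by $O(|\kappa_t|)$. Since $W$ is transverse, it changes $W$ by only
$$O(|\kappa_t||\tilde\eta_t|^2)=O\big(\delta\alpha_t(|\eta_t|^2+h_t^2)\big).$$
This proves (10) for small $\delta$. Using $\alpha_t\le h_t$, the same expansions give
$$|\Delta W_t|=O(h_t|\eta_t|+h_t^2).\tag{11}$$

Now set $X_t\doteq W_t/v_t$, stopped when $|\xi_t|$ first exceeds $\delta$. We may assume $|\xi_{t_1}|\le\delta$. Recall that $W_t=O(|\eta_t|^2)$, $h_t^2=\alpha_tv_t$, and $v_{t+1}/v_t=1+O(\delta\alpha_t)$. Before stopping, (10) and (11) give
$$\mathbb E_t\Delta X_t\ge c\alpha_t\Big(1+\frac{|\eta_t|^2}{v_t}\Big),\qquad\operatorname{Var}_t(\Delta X_t)=O\Big(\alpha_t\Big(1+\frac{|\eta_t|^2}{v_t}\Big)\Big).$$
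Let $X_t=X_{t_1}+H_t+\mathcal M_t$ be the Doob decomposition, with $H$ predictable. Then $\langle\mathcal M\rangle_t=O(H_t)$, and $\Delta H_t\ge c\alpha_t(1+|X_t|)$ before stopping.

On the event that stopping never occurs, $H_t\to\infty$. The martingale strong law then gives $X_t/H_t\to1$ almost surely. So eventually $H_{t+1}\ge(1+c\alpha_t)H_t$, and
$$\liminf_t\frac{\ln X_t}{\sum_{n<t}\alpha_n}\ge c.$$
On the same event, $X_t=O(1/v_t)$, so this ratio has limit superior at most $2\delta$. The event is therefore null when $2\delta<c$. ∎

Escape of the logits does not yet imply escape of the policies, since adding a multiple of $\mathbf 1$ to $\xi^i$ leaves $x^i$ unchanged. We track that direction with the *level*
$$\lambda^i\doteq-\ln(K^i/k).$$
We must also cover schedules that violate the hypotheses of Lemma 4.5. The next lemma does both, and Appendix A proves it.

**Lemma 4.6 (Consequences of Staying Near Equilibrium).** The following holds for every sufficiently small $\varepsilon>0$. Suppose $\rho_t\le\varepsilon$ for all $t\ge t_0$. Let
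$$\sigma\doteq\inf\{t\ge t_0:|x_t-(p,p)|>\varepsilon\text{ or }\|Q_t\|_\infty>2\},$$
and suppose $P_\infty\doteq\Pr(\sigma=\infty)>0$. Then for all large $t$,
$$\tau_t,\,h_t,\,v_t=O(\varepsilon),\qquad\mathbb E\big[|\xi_t|^2\,\mathbb I_{\sigma>t}\big]=O(\varepsilon P_\infty).\tag{12}$$
For these $t$, on $\{\sigma>t\}$, we have $\xi^i_t=\lambda^i_t\mathbf 1+O(\varepsilon)$ and
$$\mathbb E_t\Delta\lambda^i_t=-\frac{\alpha_t}k\big(1+O(\varepsilon)\big)\lambda^i_t+O(\varepsilon\alpha_t),\qquad\Delta\lambda^i_t=O(h_t).\tag{13}$$

**Theorem 4.7 (Exploitability Floor).** Under Assumption 4.1, there is a constant $c_*>0$, depending only on the game (4), such that for every schedule with $\rho\le c_*$ and every initialization, update (1) satisfies
$$\limsup_{t\to\infty}\operatorname{Gap}(x_t)\ge c_*\quad\text{almost surely.}$$

*Proof.* Fix $\delta$ so that Lemma 4.5 applies and Lemma 4.4 holds for $|\xi|,\tau\le2\delta$. We will choose $\varepsilon$ small relative to $\delta^2$. Suppose $\rho_t\le\varepsilon$ for $t\ge t_0$, and suppose for contradiction that $P_\infty>0$ in Lemma 4.6.

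Choose $t_1\ge t_0$ such that (12) and (13) hold from $t_1$ onward and $\Pr(\sigma>t_1)\le2P_\infty$. Let
$$\sigma'\doteq\inf\{t\ge t_1:|\xi_t|>\delta\}.$$
By (12), Lemma 4.5 applies, so $\sigma'<\infty$ almost surely. Hence
$$P_\infty\le\Pr(\sigma'<\sigma).\tag{14}$$
We show that the right side is smaller than $P_\infty$.

Let $u(\lambda)\doteq\max(|\lambda|-c_1\varepsilon,0)^2$. For large $c_1$, (13) gives $u'(\lambda^i_t)\,\mathbb E_t\Delta\lambda^i_t\le0$ before $\sigma$. Since $u'$ is 2-Lipschitz, $\mathbb E_t\Delta u(\lambda^i_t)\le O(h_t^2)$. On $\{\sigma\wedge\sigma'>t_1\}$, consider
$$V_t\doteq u(\lambda^1_t)+u(\lambda^2_t)-c_2W_t+c_3\varepsilon^2,$$
started at $t_1$ and stopped at $\sigma\wedge\sigma'$. By (10), it is a supermartingale for large $c_2$.

Each step before stopping changes $\xi$ by $O(\varepsilon)$. So up to and including the stopping time, $|\xi_t|\le2\delta$ and $\eta_t^\perp=O(\varepsilon)$. By the second inequality of Lemma 4.4, a large $c_3$ ensures
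$$V_t\ge u(\lambda^1_t)+u(\lambda^2_t)\ge0.$$

Initially, $V_{t_1}=O(|\xi_{t_1}|^2+\varepsilon^2)$. If $\sigma'<\sigma$, then at time $\sigma'$ we have both $|\xi|>\delta$ and $\xi^i=\lambda^i\mathbf 1+O(\varepsilon)$. This gives $V_{\sigma'}\ge c\delta^2$. The maximal inequality for nonnegative supermartingales and (12) yield
$$\Pr(t_1<\sigma'<\sigma)=O(\varepsilon P_\infty/\delta^2).$$
Markov's inequality and (12) give the same bound for $\Pr(t_1=\sigma'<\sigma)$. For a sufficiently small $\varepsilon$ depending only on $p$, this contradicts (14). Fix such an $\varepsilon<\frac12\min_ap(a)$. Then $\sigma<\infty$ almost surely for every admissible $t_0$.

Now let $\rho<\varepsilon$, so that all large $t_0$ are admissible. On the event $\limsup_t|x_t-(p,p)|<\varepsilon$, every action eventually has probability bounded away from zero. The martingale strong law then gives $\sum_t\alpha_t\mathbb I_{a^i_t=a}=\infty$ almost surely. Each update of $Q^i(a)$ multiplies its distance to $[-1,1]$ by at most $1-\alpha_t$. So eventually $\|Q_t\|_\infty\le2$, and $\sigma=\infty$ for some $t_0$. The event is therefore null.

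Lemma 4.2 gives $\limsup_t\operatorname{Gap}(x_t)\ge c\varepsilon$ almost surely. Take $c_*\doteq\min(c\varepsilon,\varepsilon/2)$. ∎

It remains to exhibit a game that satisfies Assumption 4.1.

**Example 4.8 (Counterexample).** Let the actions be $\mathbb Z_{501}$. Set
$$A(a,a+1)=-A(a+1,a)=\begin{cases}1/1000,&0\in\{a,a+1\},\\1,&\text{otherwise},\end{cases}$$
and let all other payoffs be zero. Then the conclusion of Theorem 4.7 holds. In particular, one constant $c_*>0$ works for all schedules (2) with $\beta\in[0,1)$, and for those with $\beta=1$ and $a\ge(1+\nu)/c_*$.

*Proof.* Let $p(0)=r\doteq2/3$ and $p(a)=d\doteq1/1500$ for the other 500 actions. Then $\chi=d^2$, and (4) is the stated matrix.

Since $r/d=1000$, we have $g(0)=(1-r)\ln1000$ and $g(a)=-r\ln1000$ for $a\ne0$. Both $p$ and $Dg$ are constant outside action $0$, and $f_j\perp\mathbf 1$ for $j\ne0$. Hence
$$p^\top f_j=\frac{r-d}{\sqrt k},\qquad f_j^*Dg=\frac{r(1-r+d)\ln1000}{\sqrt k}.$$
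For every $j\ne0$,
$$\Lambda_j=\frac{999}{1500}\cdot\frac23\cdot\frac{501}{1500}\cdot\ln1000>0.148\times6.9>1.\qquad∎$$

In this game, each action beats the next one on the cycle. Action $0$ is a cautious move with small stakes, and it is played two thirds of the time at equilibrium. Its estimate is therefore updated a thousand times as often as any other. A local clock cancels this imbalance. At any fixed temperature below $c_*/(2\ln501)$, the logit equilibrium has Nash gap below $c_*$, yet the ordinary algorithm does not attain that accuracy.

## 5 Related Work

The closest results on update (1) are those of Cominetti et al. (2010) and Goll et al. (2025). The former prove almost sure convergence in general games under a contraction condition, which holds at high temperature. The latter stress that common deterministic models of Boltzmann $Q$-learning omit the update frequencies. After restoring those frequencies, they find oscillations in the prisoner's dilemma as a discount factor increases. Their game is not zero-sum, and their temperature is fixed. Theorem 4.7 concerns a zero-sum game without bootstrapping, applies to the stochastic algorithm, and gives a bound that survives cooling.

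Several positive results modify the update. Leslie and Collins (2005), Kaisers and Tuyls (2010), Sayin et al. (2021), and Donmez et al. (2026) normalize by action probabilities. Leonardos et al. (2021) prove convergence of the corresponding continuous-time dynamics in weighted zero-sum polymatrix games. Bravo (2016) uses actual action counts. Chen et al. (2023) keep an unnormalized $Q$-update but add a separate, slower policy update. Our result shows that a vanishing temperature cannot in general replace such modifications.

From Antrobius and Zhang (2026) we take the view of the clock as a diagonal factor, the focus on a rank-one term, and the use of a cycle with unequal visitation. They prove instability of a linear ODE and observe divergence experimentally. For a fixed vector field, Pemantle (1990) gives conditions under which stochastic approximation avoids an unstable point. That theorem does not bound the distance of escape, and it does not cover the growing vector field in (6).

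The tools that provide uniformity also have a history. The Lax pair is classical (Kac and van Moerbeke, 1975), as is the use of squared spectral gaps to measure mode energies (Kappeler and Pöschel, 2003). Kuksin and Piatnitski (2008) track the conserved quantities of an integrable system under damping and noise. The function $W$ is an instability function in the sense of Chetaev (1961), and $M$ is a standard averaging correction. The last step of Appendix A is related to the energy growth of multiplicative weights found by Bailey and Piliouras (2018).

## 6 Conclusion

With a local clock, the temperature of Boltzmann $Q$-learning sets its accuracy in zero-sum games. With a global clock, there is a game in which no slowly varying schedule keeps the Nash gap below a fixed positive constant. Guarantees for the normalized algorithm therefore do not transfer to the ordinary one, even approximately.

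The result has several limits. We did not compute $c_*$, minimize the number of actions, or run experiments. The theorem concerns the current policies and makes no claim about their time averages. It assumes that the players share a deterministic schedule, and it does not cover $\alpha_t=a/t$ with small $a$. Whether different or adaptive schedules can remove the floor is a natural next question.

## A Proof of Lemma 4.6

Take $t$ large enough that $P_\infty\le\Pr(\sigma>t)\le2P_\infty$. For an adapted process $z$, write $m_t(z)\doteq\mathbb E[z_t\mathbb I_{\sigma>t}]$. Then
$$m_{t+1}(z)-m_t(z)=\mathbb E\big[\mathbb I_{\sigma>t}\,\mathbb E_t\Delta z_t\big]-\mathbb E\big[z_{t+1}\mathbb I_{\sigma=t+1}\big].\tag{15}$$
All pointwise estimates below are on $\{\sigma>t\}$. There, $x^i_t=p+O(\varepsilon)$, $U_t=O(1)$, $\|Q_{t+1}\|_\infty\le2$, and $\kappa_t=O(\varepsilon\alpha_t)$.

**The temperature is small.** Since $Ax^2_t=O(\varepsilon)$,
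$$\mathbb E_t\Delta Q^1_t(a)=-\alpha_tp(a)Q^1_t(a)+O(\varepsilon\alpha_t).$$
By (15),
$$m_{t+1}(Q^1(a))=(1-\alpha_tp(a))\,m_t(Q^1(a))+O\big(\varepsilon P_\infty\alpha_t+\Pr(\sigma=t+1)\big).$$
The probabilities on the right are summable, and $\sum_t\alpha_t=\infty$. So $m_t(Q^1(a))=O(\varepsilon P_\infty)$ for large $t$.

Choose actions with $p(a)>p(b)$. Then $Q^1_t(a)-Q^1_t(b)=\tau_t\ln(x^1_t(a)/x^1_t(b))\ge c\tau_t$. Taking expectations gives $\tau_t=O(\varepsilon)$. In particular, $\alpha_t\le h_t$ for large $t$.

**The steps are small.** Fix distinct actions $a,a'$. Row $a$ of $A$ is not constant, so
$$\Pr\nolimits_t\big(a^1_t=a,\ |U^1_t|\ge c\big)\ge c.\tag{16}$$
Since $\Pr(\sigma=t+1\mid\sigma>t)\to0$, for large $t$ some outcome in (16) also has $\sigma>t+1$. On that outcome, the log-odds $o_t\doteq\ln(x^1_t(a)/x^1_t(a'))$ satisfy
$$o_{t+1}=(1+\kappa_t)\big(o_t+h_tU^1_t(a)\big),\qquad o_t=O(1),\qquad\Delta o_t=O(\varepsilon).$$
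Hence $h_t=O(\varepsilon)$.

**The levels are pulled toward zero.** The coordinates of $\xi^i_t$ differ by $O(\varepsilon)$, so $\xi^i_t=\lambda^i_t\mathbf 1+O(\varepsilon)$ and $Z^iK^i=k+O(\varepsilon)$. By (5),
$$\Delta\xi^i_t=\kappa_t\lambda^i_t\mathbf 1+\Gamma^i_t,\qquad\Gamma^i_t=(1+\kappa_t)h_tU^i_t+O(\varepsilon\alpha_t)=O(h_t).\tag{17}$$

Adding $z\mathbf 1$ to $\xi^i$ adds $z$ to $\lambda^i$. The Hessian of $\lambda^i$ is bounded, and its gradient $\exp(-\xi^i)/K^i$ satisfies
$$\nabla\lambda^i\circ x^i=\frac p{Z^iK^i}.\tag{18}$$
Using $p^\top A=0$ and $p^\top g=0$, we get
$$h_t\nabla\lambda^i\cdot\mathbb E_tU^i_t=-\alpha_t\frac{p^\top\xi^i_t}{Z^iK^i}.$$
Taylor's formula applied to (17) now gives
$$\mathbb E_t\Delta\lambda^i_t=-\frac{\alpha_t}k\big(1+O(\varepsilon)\big)\lambda^i_t+O\big(\alpha_t(\varepsilon+v_t)\big).\tag{19}$$
Since $\lambda^i_t=O(1/\tau_t)$, we also have $\Delta\lambda^i_t=O(h_t)$.

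Let $s_t\doteq\varepsilon^2+v_t+v_t^2$. By (19) and Young's inequality,
$$\mathbb E_t\big[(\lambda^i_{t+1})^2\big]\le(1-\alpha_t/k)(\lambda^i_t)^2+O(\alpha_ts_t).$$
Moreover, $s_{t+1}\ge e^{-4\varepsilon\alpha_t}s_t$. For small $\varepsilon$, (15) shows that the ratio $r_t\doteq m_t((\lambda^i)^2)/s_t$ satisfies
$$r_{t+1}\le\big(1-\alpha_t/(2k)\big)r_t+O(\alpha_tP_\infty).$$
Thus, for large $t$,
$$m_t\big((\lambda^i)^2\big)=O\big(P_\infty(\varepsilon^2+v_t+v_t^2)\big).\tag{20}$$
By the Cauchy–Schwarz inequality, $m_t(|\lambda^i|)=O(P_\infty(1+v_t))$.

**The noise is small.** Define
$$\mathcal E(\xi)\doteq\sum_i\big(\mathbf 1^\top\xi^i-k\lambda^i\big).$$
This function is unchanged when a multiple of $\mathbf 1$ is added to either $\xi^i$. Suppose both $\xi^i$ are within $O(\varepsilon)$ of $\operatorname{span}\{\mathbf 1\}$. Then $\mathcal E=O(\varepsilon^2)$ and $\nabla\mathcal E=O(\varepsilon)$, and the Hessian is block diagonal with blocks $I-\mathbf 1\mathbf 1^\top/k+O(\varepsilon)$. By (17), these estimates hold along the whole step from $t$ to $t+1$.

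The payoffs do not contribute to the first-order drift of $\mathcal E$. Indeed, by (18) and $p^\top A=0$,
$$\sum_i\nabla_{\xi^i}\mathcal E\cdot(x^i\circ Ax^{-i})=(x^1)^\top Ax^2+(x^2)^\top Ax^1=0.$$
The remaining first-order terms are $O(\varepsilon\alpha_t(1+|\lambda^1_t|+|\lambda^2_t|))$.

Each $U^i_t$ is a multiple of a basis vector, and $\Gamma^i_t=h_tU^i_t+O(\varepsilon h_t)$. By (16), the second-order term therefore has conditional mean at least $ch_t^2=c\alpha_tv_t$. Combining these estimates with (15) and the bound on $m_t(|\lambda^i|)$ gives
$$m_{t+1}(\mathcal E)-m_t(\mathcal E)\ge P_\infty\alpha_t\big(cv_t-O(\varepsilon)(1+v_t)\big)-O(\varepsilon^2)\Pr(\sigma=t+1).$$

Sum this inequality over a window that starts at $t$ and whose learning rates have total between $1$ and $2$. Within the window, $v$ changes by a factor of at most $e^{4\varepsilon}$. The telescoped left side and the sum of the last terms are both $O(\varepsilon^2P_\infty)$. Therefore $cv_t\le O(\varepsilon)(1+v_t)$, which gives $v_t=O(\varepsilon)$ for small $\varepsilon$.

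Substituting this bound into (20) and (19) proves (12) and (13). ∎
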